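# Continuous Score Design for Multi-Criteria Incentivization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kabra, Karzand, Lechner, Srebro and Wang ask how few scores can summarize $d$ performance metrics of affine dimension $r$ under two objectives: (1) better scores must mean better metrics, and (2) pareto-optimal scores must mean pareto-optimal metrics. Linear scores can need all $d$ coordinates to meet both, even when $r=3$. We show that continuous scores can be much shorter. If the feasible metrics form a smooth, strictly convex body, the minimum is $r$ or $r+1$, exactly as for the first objective alone. If they form a polytope, $O(r\log 2d)$ scores suffice, and this order is optimal in the worst case for $r\ge3$ and $d\ge r^{1+\varepsilon}$, with $\varepsilon>0$ fixed. For feasible sets with non-empty relative interior, we also extend the known lower bounds for the first objective from linear to continuous scores, and from linear monotone to continuous monotone scores.

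## 1 Introduction

Agencies that rate hospitals or schools collect many metrics and publish a few scores. The rated institutions optimize what is published, so a poorly chosen score can reward a decline in a metric that it hides.

Kabra et al. [10] turned this concern into a design problem. Their main theorem determines how many *linear* scores are needed to make every score improvement a metric improvement. They left open the cost of also making every score optimum a metric optimum. Karzand [11] showed that, on smooth convex bodies, a linear score does both only by reproducing every comparison between metric vectors. This can rule out any compression.

We show that continuous scores avoid this obstacle. On smooth, strictly convex bodies the second guarantee needs no additional scores. On polytopes of fixed dimension, logarithmically many scores give both guarantees.

### 1.1 Designing continuous scores from performance metrics

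Let $\mathcal F\subseteq\mathbb R^d$ be the set of feasible metric vectors, with $r=\dim\operatorname{aff}(\mathcal F)\ge1$. A score is a map $S:\mathcal F\to\mathbb R^k$, and vectors are compared coordinatewise. The set $\mathrm{ParetoOpt}(S)$ consists of the $f\in\mathcal F$ for which no $f'\in\mathcal F$ has $S(f')\ge S(f)$ and $S(f')\ne S(f)$. For the identity map we write $\mathrm{ParetoOpt}(\mathcal F)$.

**Design objectives.** We use the objectives of [10].

1. **Improvement.** For $f,f'\in\mathcal F$, if $S(f')\ge S(f)$ then $f'\ge f$.
2. **Optimality.** $\mathrm{ParetoOpt}(S)\subseteq\mathrm{ParetoOpt}(\mathcal F)$.

**Design restrictions.** We relax the linear and linear monotone restrictions of [10].

1. **Continuous (Res-C).** $S$ is continuous.
2. **Continuous and Monotone (Res-CM).** In addition, $f'\ge f$ implies $S(f')\ge S(f)$.

Some regularity is necessary for the question to be meaningful. For any injection $\iota:\mathcal F\to\mathbb R$, the pair $(\iota,-\iota)$ satisfies improvement.

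**Minimal design problem.** The goal is the smallest possible $k$. Let the columns of $Z\in\mathbb R^{d\times r}$ be an orthonormal basis of the subspace parallel to $\operatorname{aff}(\mathcal F)$. The directions that improve the metrics form the pointed polyhedral cone
$$K=\{x\in\mathbb R^r: Zx\ge0\}.$$
Let $K$ have codimension $\ell$, $m$ facets, and $N$ faces in total, including $\{0\}$ and $K$.

The ConeRank $\mathsf{CR}(Z)$ is the least number of vectors whose cone contains the cone generated by the rows of $Z$. The ConeGeneratingRank $\mathsf{CGR}(Z)$ requires the two cones to be equal. By [10, Sec. 5] and cone duality,
$$
(\mathsf{CR},\mathsf{CGR})=\begin{cases}(r,\ m)&\text{if }\ell=0,\\ (r+1,\ m+\ell+1)&\text{if }\ell>0.\end{cases}\tag{1}
$$

Improvement is achievable with $\mathsf{CR}$ linear scores, and with $\mathsf{CGR}$ linear monotone scores. Both numbers are minimal in their classes when $\mathcal F$ has non-empty relative interior [10, Thms. 2 and 7]. Both objectives are achievable with $\mathsf{CGR}$ linear scores [10, Cor. 14].

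### 1.2 Our contributions

1. For sets with non-empty relative interior, we prove that the lower bounds $\mathsf{CR}$ and $\mathsf{CGR}$ hold under Res-C and Res-CM respectively (Theorem 1).
2. For smooth, strictly convex bodies, which we call *round*, we meet both objectives with exactly $\mathsf{CR}$ continuous scores (Theorem 4).
3. For every polytope, we meet both objectives with $O(r\log 2d)$ continuous scores (Theorem 7). For each $Z$, the design is within a factor $O(\log 2r)$ of what the worst polytope with that $Z$ requires (Theorem 9).

| Objective | Set $\mathcal F$ | Linear | Continuous |
|---|---|---|---|
| Improvement | non-empty relative interior | $\mathsf{CR}$ | $\mathsf{CR}$ |
| Improvement, $S$ monotone | non-empty relative interior | $\mathsf{CGR}$ | $\mathsf{CGR}$ |
| Both | round | $\mathsf{CGR}$ | $\mathsf{CR}$ |
| Both | worst polytope, given $Z$ | $\mathsf{CGR}$ | between $\max\{\mathsf{CR},\log N\}$ and $O(r+\log r\log N)$ |
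| Both | worst polytope, given $r\ge3$ and $d\ge r^{1+\varepsilon}$ | $d$ | $\Theta_\varepsilon(r\log d)$ |

*Table 1: Smallest dimensionalities. The first three linear entries follow from [10, 11], and the last two from [10] and Theorem 9.*

### 1.3 Related work

The closest works are [10] and [11], and both design linear scores. Karzand [11] treats general polyhedral preorders and characterizes linear Pareto identification on polyhedra through normal cones. She also proves the following. If $\mathcal F$ is compact and convex, has $C^1$ relative boundary, and contains a dominated point, then a linear score with the same Pareto set reproduces the whole order. Thus, for linear scores on such sets, the gap in [10, Rem. 15] closes at $\mathsf{CGR}$. For continuous scores on round sets, we show that it closes at $\mathsf{CR}$. Other work on objective reduction selects objectives for a finite set [4] or changes the ordering cone [12].

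Our polytope design resembles an extended formulation of $K$, with a monotone nonlinear map in place of a projection. Ordinary extended formulations are too large for our purpose, since generic $d$-gons need $\Omega(\sqrt d)$ inequalities [6]. Our bound $k\ge\log N$ is a continuous analogue of Goemans' face-counting bound [7].

Several ingredients are classical. Theorem 1 uses the standard example of order dimension [5]. Theorem 4 uses Nash's bargaining solution [14], its constancy along segments of disagreement points (see [16]), and Minty's parametrization [13]. The coloring behind Theorem 7 adapts Schulman's tree codes [17] to a face lattice. Its existence proof follows the use of the local lemma for nonrepetitive colorings [1] and trajectory codes [15].

### 1.4 Notation

Fix $f_0\in\operatorname{aff}(\mathcal F)$ and identify $\mathcal F$ with $X=\{x\in\mathbb R^r:f_0+Zx\in\mathcal F\}$. Write $x\preceq y$ for $y-x\in K$, and let $P$ be the set of $\preceq$-maximal points of $X$. Improvement then reads $S(x)\le S(y)\Rightarrow x\preceq y$.

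Put $E=\operatorname{span}K$ and $n=\dim E=r-\ell$. Let $\Phi$ be the number of maximal chains of faces of $K$. Norms are Euclidean unless marked, $\log$ has base 2, and $\operatorname{supp}$ denotes the set of nonzero coordinates.

### 1.5 Organization

Section 2 treats improvement alone. Sections 3 and 4 treat both objectives, on round sets and on polytopes. Section 5 describes the codes used for polytopes. Appendix A contains the omitted proofs, Appendix B the standard facts we use, and Appendix C the technical lemmas.

## 2 Minimal design problem for improvement objective

For improvement alone, nonlinearity saves nothing.

**Theorem 1.** *Let $\mathcal F$ have non-empty relative interior. The smallest dimensionality of a score satisfying improvement is $\mathsf{CR}(Z)$ under Res-C and $\mathsf{CGR}(Z)$ under Res-CM.*

The first lower bound comes from invariance of domain. For the second, each facet of $K$ needs a coordinate of its own. When $\ell>0$, we find $\ell+1$ further coordinates that are constant along $E$ near some point, and so cannot serve any facet there. The proof is in Appendix A.1.

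Consequently, on such sets, a continuous design with fewer than $\mathsf{CGR}$ coordinates cannot be monotone. Like the shortest linear designs of [10], it certifies only some of the true improvements.

## 3 Minimal design problem for both objectives on round sets

We first restate optimality in a form that is easier to design for.

**Lemma 2.** *Let $X$ be compact, and let $S$ be continuous and satisfy improvement. Then $S$ satisfies optimality if and only if every $x\in X$ has some $p\in P$ with $S(x)\le S(p)$. In that case $\mathrm{ParetoOpt}(S)=P$.*

*Proof.* Improvement makes $S$ injective and gives $P\subseteq\mathrm{ParetoOpt}(S)$. If the condition holds and $x\notin P$, then $S(x)\ne S(p)$, so $x\notin\mathrm{ParetoOpt}(S)$. Conversely, a maximizer of $\sum_iS_i$ on $\{y\in X:S(y)\ge S(x)\}$ lies in $\mathrm{ParetoOpt}(S)$, hence in $P$ under optimality. ∎

If $K=\{0\}$, then $P=X$ and the linear design with $r+1$ coordinates meets both objectives. Our constructions therefore assume $K\ne\{0\}$.

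Fix $b\in\operatorname{relint}K$ and a linear map $A:\mathbb R^r\to\mathbb R^r$ with kernel $\mathbb Rb$ and image $\{y:\sum_iy_i=0\}$. Then
$$p,p'\in P\ \text{ and }\ Ap\le Ap'\quad\Longrightarrow\quad p=p'.\tag{2}$$
Indeed, equal coordinate sums force $Ap=Ap'$. So $p-p'\in\mathbb Rb$, and comparable points of $P$ coincide.

### 3.1 Design proposal for round sets

**Definition 3.** The set $\mathcal F$ is *round* if $X$ is compact and convex, its boundary contains no segment, and each boundary point $p$ has a unique outer unit normal $\nu(p)$.

**Theorem 4.** *If $\mathcal F$ is round, the smallest dimensionality of a continuous score satisfying both objectives is $\mathsf{CR}(Z)$.*

> **Algorithm 1: Design strategy for round sets**
>
> 1. Let $z_1,\dots,z_m\in E$ be inner facet normals of $K$.
> 2. Let $g(x)$ maximize $\prod_j\langle z_j,g\rangle$ over $g\in K$ with $x+g\in X$. Put $p=x+g(x)$.
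> 3. If $\ell>0$, set $S(x)=(Ap,\,-\|g(x)\|)\in\mathbb R^{r+1}$.
> 4. If $\ell=0$, set $S(x)=A(p+\nu(p))-\eta(\nu(p))\,\|g(x)\|\,\mathbf 1\in\mathbb R^r$. The scale of $A$ and the weight $\eta$ are chosen in Appendix A.2.

The target $p$ is the Nash bargaining solution with disagreement point $x$. On a round set, the points sharing a target lie on one improving segment. It therefore suffices to report the target and the distance to it. When $K$ has interior, there is enough slack to merge these two reports into $r$ coordinates.

### 3.2 Proposed design is minimal

Minimality follows from Theorem 1. The saving over linear scores is unbounded.

**Example 5** (Three scores in place of $d$). Let $d\ge3$ metrics depend on three factors through
$$f_j=y_1+y_2\cos(2\pi j/d)+y_3\sin(2\pi j/d).$$
Then $K$ is a cone over a $d$-gon, so $\mathsf{CR}=3$ and $\mathsf{CGR}=d$. If $y$ ranges over a ball, a linear score needs $d$ coordinates for both objectives by [11]. Algorithm 1 uses three.

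## 4 Minimal design problem for both objectives on polytopes

On a polytope, a whole cone of points may have to share one target. The score must then describe the gap to the target in more detail than by its length.

### 4.1 Design proposal for polytopes

**Definition 6.** A *gap code* of length $j$ is a continuous map $T:K\to\mathbb R^j_+$ such that $T(0)=0$, and $T(g)\le T(g')$ implies $g\preceq g'$.

**Theorem 7.** *There is an absolute constant $c$ such that every polytope $\mathcal F$ has a continuous score satisfying both objectives with*
$$k\le c\,(r+\log\Phi).$$
*In particular, $k\le c\,r\log(2d)$ and $k\le c\,(r+\lceil\log r\rceil\log N)$.*

> **Algorithm 2: Design strategy for polytopes**
>
> 1. Let $\rho(x)$ minimize $\sum_{j=1}^d\exp(-(Zy)_j)$ over $y\in X$ with $y\succeq x$.
> 2. Construct a gap code $T$ for $K$ (Section 5).
> 3. Set $S(x)=\big(A\rho(x),\,-T(\rho(x)-x)\big)$.

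The proof is in Appendix A.3. It gives $c=10^9$, which we have not optimized. For small $r$, the explicit code of Lemma 11 is preferable.

**Example 8** (Thirty scores for a thousand metrics). In Example 5, take $d=1000$ and let $y$ range over any three-dimensional polytope. With Lemma 11, Algorithm 2 uses $3+13+13+1=30$ scores. By the next theorem, one such polytope requires $1000$ linear scores, and at least $11$ continuous ones.

### 4.2 Discussion of minimality of proposed design

Define the full-dimensional polytope
$$X_Z=\{q-g:\ q\in E^\perp,\ g\in K,\ \|q\|_\infty\le1,\ \|g\|_\infty\le1\}.$$

**Theorem 9.** *For every $Z$, a continuous score satisfying both objectives on $X_Z$ has $k\ge\max\{\mathsf{CR}(Z),\log N\}$. A linear one has $k\ge\mathsf{CGR}(Z)$. Moreover, for $3\le r\le d$ there is a $Z$ with $\mathsf{CGR}(Z)=d$ and $\log N\ge\frac r4\log\frac{2d}r$.*

Theorems 7 and 9 give the continuous entries in the last two rows of Table 1. The lower bound holds because small gaps in different faces of $K$ must lower different sets of score coordinates.

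Convexity alone does not suffice for the upper bounds of Theorems 4 and 7.

**Proposition 10.** *If $\ell\ge2$ and $m\ge2$, there is a compact convex $X$ with non-empty interior on which every continuous score satisfying both objectives has $k\ge m$.*

Both results are proved in Appendix A.4.

## 5 Constructing gap codes

Choose $b_F\in\operatorname{relint}F$ for each face $F$ of $K$. The barycentric subdivision writes each $g\in K$ uniquely as
$$g=\sum_{F\ne\{0\}}\lambda_F(g)\,b_F,\qquad\lambda_F(g)\ge0,$$
where the faces with positive coefficient form a chain. Each $\lambda_F$ is *piecewise linear*: it is continuous, and linear on each of finitely many polyhedral cones covering $K$.

### 5.1 An explicit code

Let $N_j$ count the $j$-dimensional faces. Let $k_j$ be the least positive integer with $\binom{k_j}{\lceil k_j/2\rceil}\ge N_j$.

**Lemma 11.** *There is a gap code of length $k_1+\dots+k_n$.*

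*Proof.* Reserve a block of $k_j$ coordinates for dimension $j$. Give the $j$-dimensional faces distinct subsets $\sigma(F)$ of that block, each of size $\lceil k_j/2\rceil$. Put $T(g)=\sum_F\lambda_F(g)\mathbf 1_{\sigma(F)}$.

At most one face contributes to each block, and no $\sigma(F)$ contains another. Hence $T(g)\le T(g')$ forces $\lambda_F(g)\le\lambda_F(g')$ for all $F$, which gives $g\preceq g'$. ∎

### 5.2 A shorter code

Lemma 11 names each face of a chain separately, which can cost order $r^2\log d$. To save a factor $r$, we let the faces of the chain share one string of length $O(n+\log\Phi)$ over a fixed alphabet. Each face writes on part of the string. A tree-code property ensures that the parts together identify the largest face.

**Lemma 12.** *There is a piecewise linear $U:K\to\mathbb R_+^j$, with $j\le36\cdot288^3\,(n+\log\Phi)$, such that*
$$\operatorname{supp}U(g)\subseteq\operatorname{supp}U(g')\quad\Longrightarrow\quad g\preceq Cg'\ \text{ for some }C=C(g,g')>0.\tag{3}$$

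To remove the factor $C$, we add coordinates under which distinct gaps are incomparable unless one is much shorter than the other.

**Lemma 13.** *If a piecewise linear $U:K\to\mathbb R^j_+$ satisfies (3), there is a gap code of length $j+2r+4$.*

Both lemmas are proved in Appendix A.5.

## 6 Conclusion

On sets with non-empty relative interior, continuous scores are no shorter than linear ones for improvement alone. For both objectives, they attain $\mathsf{CR}$ on round sets and $O(r\log2d)$ on polytopes.

Two questions remain open. The first is whether $O(r+\log N)$ scores suffice on every polytope, which would remove the remaining factor $\log r$. The second is whether comparable designs can be found in polynomial time when $r$ grows, since our codes enumerate the faces of $K$.

## A Omitted Proofs

### A.1 Improvement objective

*Proof of Theorem 1.* The linear designs of [10] give sufficiency. For necessity, translate $X$ so that it contains the open ball of radius $2\epsilon$ about $0$.

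**Res-C.** Improvement makes $S$ injective, so $k\ge r$ by (B1). If $k=r$, the image of the ball is open. The points $x$ of the ball with $S_i(x)>S_i(0)$ for all $i$ then form a non-empty open set. Improvement places this set inside $K$, so $\ell=0$. By (1), $k\ge\mathsf{CR}$.

**Res-CM.** If $K=\{0\}$, then $\mathsf{CGR}=\mathsf{CR}$ and we are done. If $\ell=0$, monotonicity and Lemma C.1 at $x=0$ give $k\ge m$. So assume $K\ne\{0\}$ and $\ell>0$.

Take $b\in\operatorname{relint}K$ with $\|b\|<\epsilon$, and let $W$ be the open $\epsilon$-ball about $0$ in $E^\perp$. For $q\in W$ put
$$J(q)=\{i:S_i(q-b)<S_i(q+b)\}.$$
Choose $q_0\in W$ maximizing $|J(q_0)|$. Let $J=J(q_0)$, and let $I$ be its complement. By continuity, $q_0$ has an open neighborhood $W'\subseteq W$ with
$$S_i(q-b)<S_i(q'+b)\qquad(i\in J,\ \ q,q'\in W').\tag{4}$$
Maximality gives $J(q)=J$ on $W'$. By monotonicity, for each $q\in W'$ the subvector $S_I$ is constant on $\{x\in X:q-b\preceq x\preceq q+b\}$. This set is a neighborhood of $q$ in $q+E$.

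Suppose $q,q'\in W'$ and $S_I(q)\le S_I(q')$. With (4), this gives $S(q-b)\le S(q'+b)$. Hence $q'-q\in E$, and so $q=q'$. Thus $S_I$ satisfies improvement on the $\ell$-dimensional set $W'$ for the cone $\{0\}$. The Res-C argument gives $|I|\ge\ell+1$.

Finally, apply Lemma C.1 at $q_0$ with short vectors $a_j$. It yields $m$ coordinates that vary on the set where $S_I$ is constant. They lie in $J$, so $k\ge m+\ell+1$. ∎

### A.2 Both objectives on round sets

*Proof of Theorem 4.* By Theorem 1, only the construction remains. Rescale $X$ to have diameter at most 1. Since $K\ne\{0\}$, we have $P\subseteq\partial X$.

**Step 1: the target is well defined and continuous.** If $x\in P$, only $g=0$ is feasible.

If $x\notin P$, take $y\in X$ with $y\succeq x$ and $y\ne x$. The midpoint of $x$ and $y$ is interior to $X$, because $\partial X$ contains no segment. Adding a small multiple of $b$ gives $g_0\in\operatorname{relint}K$ with $x+g_0\in\operatorname{int}X$. The maximal product is therefore positive.

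The function
$$\varphi(g)=\sum_j\ln\langle z_j,g\rangle$$
has negative definite Hessian on $\operatorname{relint}K$, since the $z_j$ span $E$. So the maximizer $g(x)$ is unique. Adding a nonzero element of $K$ increases $\varphi$, so $x+g(x)\in P$.

For continuity, let $x_i\to x$ and pass to a subsequence with $g(x_i)\to g^*$. Then $g^*$ is feasible for $x$, which settles the case $x\in P$. Otherwise, for $0<\epsilon\le1$, put $g_\epsilon=(1-\epsilon)g(x)+\epsilon g_0$. As $x+g_\epsilon$ is interior, $g_\epsilon$ is feasible for $x_i$ when $i$ is large. So the product at $g^*$ is at least the product at $g_\epsilon$. Letting $\epsilon\to0$ and using uniqueness gives $g^*=g(x)$.

**Step 2: the target determines the direction of the gap.** Let $x\notin P$, $g=g(x)$ and $p=x+g$. The orthogonal projection $\nu_E$ of $\nu(p)$ onto $E$ is nonzero, since $\langle\nu(p),g_0-g\rangle<0$.

By (B4), every $e\in E$ with $\langle\nu_E,e\rangle<0$ is a feasible direction at $p$, so $\langle\nabla\varphi(g),e\rangle\le0$. Also $\langle\nabla\varphi(g),g\rangle=m>0$. Hence $\nabla\varphi(g)$ is a positive multiple of $\nu_E$.

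The map $\nabla\varphi$ is injective and homogeneous of degree $-1$. So $g/\|g\|$ is a function $u(\nu(p))$ of the normal.

**Step 3: the case $\ell>0$.** If $S(x)\le S(x')$, the targets coincide by (2), and $\|g(x')\|\le\|g(x)\|$. By Step 2, $x'-x=g(x)-g(x')\in K$. This proves improvement. Since $S(x)\le S(p)$ for the target $p$ of $x$, Lemma 2 gives optimality.

**Step 4: choosing $A$ and $\eta$ when $\ell=0$.** For $p,p'\in P$, write $\nu,\nu'$ for their normals. Put $\theta=p+\nu$, $\theta'=p'+\nu'$ and $\delta=\|\theta'-\theta\|$. Convexity gives $\langle p'-p,\nu'-\nu\rangle\ge0$, so
$$\|p'-p\|\le\delta,\qquad\|\nu'-\nu\|\le\delta.\tag{5}$$
It also gives $\langle\nu,\theta'-\theta\rangle\le0\le\langle\nu',\theta'-\theta\rangle$.

By (B4), normals at points of $P$ are nonnegative on $K$. Since $b\in\operatorname{int}K$, their inner products with $b$ are at least some fixed $\gamma>0$. Write $\theta'-\theta=v+ab$ with $v\perp b$. The two inner-product inequalities give $|a|\le\|v\|/\gamma$, so $\delta$ is at most a fixed multiple of $\|v\|$.

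The function $v\mapsto\max_i(Av)_i$ is positive on the unit sphere of $b^\perp$. After multiplying $A$ by a large constant, we therefore have
$$\max_i\big(A(\theta-\theta')\big)_i\ge\delta\qquad\text{for all }p,p'\in P.\tag{6}$$

By the inverse function theorem, $\nabla\varphi$ is a diffeomorphism from $\operatorname{int}K$ onto an open cone. Let $\Omega$ be the set of unit vectors in that cone. On $\Omega$, the map $u$ is the normalized inverse of $\nabla\varphi$. It is locally Lipschitz and takes values in $\operatorname{int}K$.

Call $\epsilon\in(0,1]$ *safe* at $\nu\in\Omega$ if some $\Lambda\ge0$ has both of the following properties.

- Every unit $\nu'$ with $\|\nu'-\nu\|\le2\epsilon$ lies in $\Omega$ and satisfies $\|u(\nu')-u(\nu)\|\le\Lambda\|\nu'-\nu\|$.
- The closed ball of radius $2\epsilon(1+\Lambda)$ about $u(\nu)$ lies in $K$.

Positive numbers below a safe number are safe. Each point of $\Omega$ has a neighborhood with a common safe number. Let $\eta_0$ be half the supremum of the safe numbers on $\Omega$, and $0$ elsewhere on the unit sphere. Define
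$$\eta(\nu)=\inf_{\|\nu'\|=1}\big(\eta_0(\nu')+\tfrac12\|\nu-\nu'\|\big).$$
Then $\eta$ is nonnegative and $\frac12$-Lipschitz. On $\Omega$ it is positive and safe. The score of Algorithm 1 is thus continuous.

**Step 5: the objectives when $\ell=0$.** Let $S(x)\le S(x')$, with targets $p,p'$ and gap lengths $t,t'\le1$. By (5) and (6),
$$\delta\le\eta(\nu)t-\eta(\nu')t'\le\eta(\nu)(t-t')+\delta/2.$$

If $t=0$, the first inequality gives $\delta=0$ and $\eta(\nu')t'=0$. Since $t'>0$ would imply $\nu'\in\Omega$, we get $t'=0$ and $x=x'$.

If $t>0$, then $\nu\in\Omega$. Hence $t\ge t'$ and $\delta\le2\eta(\nu)(t-t')\le2\eta(\nu)$. By (5) and safety, $\nu'\in\Omega$, and
$$x'-x=(t-t')\,u(\nu)+\big[(p'-p)+t'\big(u(\nu)-u(\nu')\big)\big].$$
The bracket has norm at most $(1+\Lambda)\delta\le2\eta(\nu)(1+\Lambda)(t-t')$. The second safety property gives $x'-x\in K$, which proves improvement. Again $S(x)\le S(p)$, so Lemma 2 gives optimality. ∎

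### A.3 Both objectives on polytopes

*Proof of Theorem 7.* The function minimized in Algorithm 2 is strictly convex and strictly decreasing for $\preceq$. So $\rho(x)$ is unique and lies in $P$. For $p\in P$ we have $\rho(p)=p$.

The non-empty polytope $\{y\in X:Zy\ge Zx\}$ has a fixed constraint matrix. By (B2), it varies continuously with $x$ in the Hausdorff metric. Limits of minimizers are therefore minimizers, and uniqueness makes $\rho$ continuous.

Suppose $S(x)\le S(x')$. By (2), $\rho(x)=\rho(x')=p$. Then $T(p-x')\le T(p-x)$, so $p-x'\preceq p-x$, that is, $x\preceq x'$. Since $T\ge0$ and $T(0)=0$, we also have $S(x)\le S(\rho(x))$. Lemma 2 gives optimality.

Lemmas 12 and 13 give
$$k\le3r+4+36\cdot288^3(n+\log\Phi)\le10^9(r+\log\Phi).$$
Every face of $K$ has at most $d$ facets, so $\Phi\le d^r$. This and Lemma C.4 give the other two bounds. ∎

### A.4 Lower bounds for both objectives

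*Proof of Theorem 9.* Theorem 1 gives $k\ge\mathsf{CR}$. For $g\in K$ with $\|g\|_\infty\le1$, the only point of $P$ above $-g$ is $0$. By Lemma 2,
$$T(g):=S(0)-S(-g)\ge0.$$
For a linear score this is monotonicity, so $k\ge\mathsf{CGR}$.

In general, $T$ is continuous, $T(0)=0$, and $T(g)\le T(g')$ implies $g\preceq g'$. For each face $F$, choose a set $\sigma(F)$ that equals $\operatorname{supp}T(tb_F)$ for arbitrarily small $t>0$. Such a set exists because there are finitely many supports.

Suppose $\sigma(F)=\sigma(G)$. Fix such a value $t'$ for $G$. By continuity at $0$, a small enough such value $t$ for $F$ satisfies $T(tb_F)\le T(t'b_G)$. Thus $tb_F\preceq t'b_G$. Since $G$ is a face, $b_F\in G$, and so $F\subseteq G$. By symmetry $F=G$. Hence $2^k\ge N$.

For the last claim, let the columns of $Z$ span the vectors $(\pi(1),\dots,\pi(d))$, where $\pi$ ranges over polynomials of degree less than $r$. The constant polynomial $1$ shows that $\ell=0$. The polynomials $(t-j)^2$ show that each of the $d$ inequalities defines its own facet. So $\mathsf{CGR}=d$.

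Put $s=\lfloor(r-1)/2\rfloor$, so that $r/4\le s\le r/2$. For each $s$-element set $J\subseteq\{1,\dots,d\}$, the polynomial $\prod_{j\in J}(t-j)^2$ gives a point of $K$ with zero set $J$. These points lie in the relative interiors of distinct faces. Hence
$$N\ge\binom ds\ge(d/s)^s\ge(2d/r)^{r/4}.\qquad∎$$

*Proof of Proposition 10.* Take $a_1,\dots,a_m$ from Lemma C.1. Choose distinct unit vectors $q_\infty,q_1,q_2,\ldots\in E^\perp$ with $q_s\to q_\infty$. Let $(i_s,j_s)$ list every ordered pair of distinct indices infinitely often.

Let $X$ be the convex hull of the closed ball of radius $1/2$ about $0$, the points $q_\infty\pm a_j$, and the points $q_s-a_{i_s}$ and $q_s+a_{j_s}$. This generating set is compact, so $X$ is compact.

Maximizing $\langle q_s,\cdot\rangle$ shows that $X\cap(q_s+E)$ is the segment from $q_s-a_{i_s}$ to $q_s+a_{j_s}$. Its upper endpoint is the only point of $P$ above its lower endpoint. By Lemma 2, $S(q_s-a_{i_s})\le S(q_s+a_{j_s})$.

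Passing to limits gives $S(q_\infty-a_i)\le S(q_\infty+a_j)$ for all $i\ne j$. Lemma C.1 gives $k\ge m$. ∎

### A.5 Gap codes

*Proof of Lemma 12.* We use the height $h$, the number $L=h(K)$, the poset $Q$, and the coloring $w$ with $\kappa=9\cdot288^3$ colors from Lemmas C.2 and C.3.

For a face $F$ and an integer $1\le t\le h(F)$, define
$$\omega_{t,F}(g)=\max\Big\{0,\ \ 2\cdot4^{t\,h(F)}\lambda_F(g)-\max_{G:\,h(G)\ge t}4^{t\,h(G)}\lambda_G(g)\Big\}.$$
Call $(t,F)$ *active* for $g$ if $\omega_{t,F}(g)>0$. In that case $\lambda_F(g)>0$.

Give $U$ one coordinate for each level in $\{1,\dots,2L\}$ and each color. That coordinate is the sum of the $\omega_{t,F}$ over pairs of that level and color. Then $U$ is nonnegative and piecewise linear, and its length is $2L\kappa\le4\kappa(n+\log\Phi)$.

**The active pairs form a chain in $Q$.** Their faces form a chain. So two incomparable active pairs would have the form $(t,F)$ and $(t',F')$, with $t<t'\le h(F')<h(F)$. Activity gives
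$$2\cdot4^{t\,h(F)}\lambda_F>4^{t\,h(F')}\lambda_{F'},\qquad 2\cdot4^{t'h(F')}\lambda_{F'}>4^{t'h(F)}\lambda_F.$$
Multiplying yields $4>4^{(t'-t)(h(F)-h(F'))}\ge4$, a contradiction.

**Property (3).** Let $\operatorname{supp}U(g)\subseteq\operatorname{supp}U(g')$. We may assume $g\ne0$. Let $F^*$ be the largest face with $\lambda_{F^*}(g)>0$, and put $\tau=h(F^*)$.

For $t=1,\dots,\tau$, choose $F_t$ maximizing $4^{t\,h(G)}\lambda_G(g)$ over faces $G$ with $h(G)\ge t$. The maximum is positive, so $v_t=(t,F_t)$ is active for $g$. Hence $v_1<\dots<v_\tau$. Also $v_\tau=(\tau,F^*)$, because no other face with positive coefficient has height at least $\tau$.

By the support inclusion, for each $t$ some pair $v_t'$ active for $g'$ has the level and color of $v_t$. These pairs lie in a chain and have increasing levels, so $v_1'<\dots<v_\tau'$.

Put $v_0=v_0'=(0,\{0\})$, and let $t_0$ be the last index with $v_{t_0}=v_{t_0}'$. We have $\operatorname{lev}(v_\tau)=2\tau$ and $\operatorname{lev}(v_{t_0})\ge2t_0$. If $t_0<\tau$, the two chains from index $t_0$ onward form a matched fork of length $\tau-t_0$. This contradicts Lemma C.3.

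So $(\tau,F^*)$ is active for $g'$, and $g'\succeq\lambda_{F^*}(g')\,b_{F^*}$ with a positive coefficient. Since $g\in F^*$ and $b_{F^*}\in\operatorname{relint}F^*$, we get $g\preceq Cg'$ for large $C$. ∎

*Proof of Lemma 13.* By piecewise linearity, $\{(g,g')\in K^2:U(g)\le U(g')\}$ is a finite union of polyhedral cones. Apply (3) to their finitely many generators and take nonnegative combinations. This gives a single $C\ge2$ with
$$U(g)\le U(g')\quad\Longrightarrow\quad g\preceq Cg'.\tag{7}$$

Put $R=2\ln C$. For $g\ne0$, let
$$\psi(g)=\Big(\frac g{\|g\|},\ \cos\frac{\ln\|g\|}R,\ \sin\frac{\ln\|g\|}R\Big)\in\mathbb R^{r+2}.$$
Let $T(g)$ consist of the $j$ numbers $U_i(g)^2/\|g\|$ and the $2r+4$ numbers $\|g\|\exp(\pm2R\psi_i(g))$. All are $O(\|g\|)$, so setting $T(0)=0$ makes $T$ continuous.

Suppose $T(g)\le T(g')$. If $g=0$, then $g\preceq g'$. Otherwise $g'\ne0$ too, and we put $a=R^{-1}\ln(\|g'\|/\|g\|)$. The last $2r+4$ coordinates give
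$$a\ge2\|\psi(g)-\psi(g')\|_\infty.$$

- If $a=0$, then $g$ and $g'$ have the same length and direction, so $g=g'$.
- If $0<a\le1$, the last two entries of $\psi$ give $\|\psi(g)-\psi(g')\|_\infty\ge\sqrt2\sin(a/2)>a/2$, a contradiction.
- If $a>1$, then $\mu=\sqrt{\|g\|/\|g'\|}<1/C$. The first $j$ coordinates give $U(g)\le\mu U(g')=U(\mu g')$. By (7), $g\preceq C\mu g'\preceq g'$. ∎

## B Preliminaries

**(B1) Invariance of domain** [8, Thm. 2B.3]. A continuous injection from an open subset of $\mathbb R^r$ into $\mathbb R^r$ has open image. Consequently, no non-empty open subset of $\mathbb R^r$ injects continuously into $\mathbb R^k$ with $k<r$.

**(B2) Hoffman's bound** [9]. For every matrix $M$ there is a constant $H$ with the following property. Whenever $\{y:My\le e\}$ is non-empty, its distance from any point $y_0$ is at most $H\|(My_0-e)_+\|$.

**(B3) Lovász local lemma** [2, Lem. 5.1.1]. Consider finitely many events, each determined by a subset of a family of independent variables. Suppose numbers $x_B\in[0,1)$ satisfy $\Pr(B)\le x_B\prod_{B'}(1-x_{B'})$, where $B'$ runs over the other events sharing a variable with $B$. Then with positive probability no event occurs.

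**(B4) Smooth convex bodies.** If each boundary point of a convex body $X$ has a unique outer unit normal, that normal is continuous. Moreover, $\langle\nu(p),e\rangle<0$ implies $p+te\in X$ for small $t>0$.

**(B5) Face lattices** [18, Thm. 2.7]. Every interval in the face lattice of a pointed polyhedral cone is again such a lattice. Its top element is the join of its atoms.

## C Technical Lemmas

Throughout, $K\ne\{0\}$.

**Lemma C.1.** *There are arbitrarily short $a_1,\dots,a_m\in E$ such that $-a_i\preceq a_j$ exactly when $i\ne j$. Suppose that $S$ satisfies improvement, all points $x\pm a_j$ lie in $X$, and $S(x-a_i)\le S(x+a_j)$ for $i\ne j$. Then at least $m$ coordinates of $S$ are non-constant on these points.*

*Proof.* Take $c_j$ in the relative interior of the $j$th facet. For $i\ne j$, the sum $c_i+c_j$ lies in $\operatorname{relint}K$. So $a_j=c_j-\epsilon b$ works for small $\epsilon>0$, and these vectors can be scaled down together.

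By improvement, each $j$ has a coordinate $e(j)$ with $S_{e(j)}(x-a_j)>S_{e(j)}(x+a_j)$. If $e(i)=e(j)=e$ for some $i\ne j$, then
$$S_e(x-a_i)>S_e(x+a_i)\ge S_e(x-a_j)>S_e(x+a_j)\ge S_e(x-a_i),$$
which is impossible. ∎

**Lemma C.2.** *There is a strictly increasing integer function $h$ on the faces of $K$, called height, with $h(\{0\})=0$ and $h(K)\le2(n+\log\Phi)$. For each integer $\Delta\ge0$, at most $2^{\Delta+1}$ chains have a prescribed smallest face and heights spanning at most $\Delta$. The same holds for a prescribed largest face.*

*Proof.* Let $\alpha(F)$ count the chains with largest face $F$, and $\beta(F)$ those with smallest face $F$. Both are at most $2^n\Phi$, since every chain lies in a maximal one.

If $F\subsetneq G$, a chain ending at $F$ yields two chains ending at $G$, by appending $G$ or by replacing $F$ with $G$. All these chains are distinct. So $\alpha(G)\ge2\alpha(F)$, and likewise $\beta(F)\ge2\beta(G)$. Define
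$$h(F)=\lfloor\log\alpha(F)\rfloor+\Big\lfloor\log\frac{\beta(\{0\})}{\beta(F)}\Big\rfloor.$$
The claims about $h(\{0\})$ and $h(K)$ follow from $\alpha(\{0\})=\beta(K)=1$.

From $F$ to a strictly larger $G$, each summand increases by at least 1. That increase covers the rounding loss in the other summand, so
$$\frac{\alpha(G)}{\alpha(F)}\le2^{h(G)-h(F)},\qquad\frac{\beta(F)}{\beta(G)}\le2^{h(G)-h(F)}.$$

A chain from $F$ to a face of height exactly $h(F)+i$ therefore has at least $2^{-i}\beta(F)$ upward extensions, counting the trivial one. Different such chains have different extensions, and all extensions are counted by $\beta(F)$. So there are at most $2^i$ such chains. Sum over $0\le i\le\Delta$. The downward count uses $\alpha$ in the same way. ∎

Put $L=h(K)$. Let $Q$ be the set of pairs $(t,F)$ with $t\in\{0,\dots,L\}$ and $F$ a face, under the product order. The *level* $\operatorname{lev}(t,F)=t+h(F)$ is strictly increasing on $Q$.

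A *fork of length* $s\ge1$ is an unordered pair of chains $v_0<v_1<\dots<v_s$ and $v_0<v_1'<\dots<v_s'$ such that
$$v_i\ne v_i'\ \text{ and }\ \operatorname{lev}(v_i)=\operatorname{lev}(v_i')\quad(1\le i\le s),\qquad\operatorname{lev}(v_s)-\operatorname{lev}(v_0)\le2s.$$
It is *matched* under a coloring $w$ if $w(v_i)=w(v_i')$ for all $1\le i\le s$.

**Lemma C.3.** *There is a coloring of $Q$ with $9\cdot288^3$ colors and no matched fork.*

*Proof.* Consider chains of $Q$ with a prescribed smallest element and levels spanning at most $2s$. Such a chain is determined by three pieces of data:

- its set of first coordinates, with at most $2^{2s}$ choices;
- its chain of faces, with at most $2^{2s+1}$ choices by Lemma C.2;
- which coordinates change at each of its at most $2s$ steps, with at most $3^{2s}$ choices.

So there are at most $2\cdot12^{2s}\le288^s$ such chains. The same bound holds for a prescribed largest element.

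Put $D=288^3$. A given element occurs, other than as $v_0$, in at most $D^s$ forks of length $s$. To see this, choose the part of its chain below it, the part above it, and then the other chain.

Color $Q$ independently and uniformly with $9D$ colors. The event $B$ that a given fork of length $s$ is matched depends on $2s$ distinct variables and has probability $(9D)^{-s}$. Set $x_B=(4D)^{-s}$.

The weights of the events involving any one variable sum to at most $\sum_{s\ge1}4^{-s}=1/3$. So the product of $1-x_{B'}$ over those events is at least $2/3$. Hence
$$x_B\prod_{B'}(1-x_{B'})\ge(4D)^{-s}(2/3)^{2s}=(9D)^{-s},$$
and (B3) applies. ∎

**Lemma C.4.** $\Phi\le N^{\lceil\log n\rceil}$.

*Proof.* We first recall why face lattices have relative complements (see [3]). Given faces $G\subseteq F\subseteq H$, take a face $Y$ between $G$ and $H$ that is maximal subject to $Y\cap F=G$.

Suppose $Y\vee F\ne H$. By (B5), some face $Y'\subseteq H$ covers $Y$ and is not contained in $Y\vee F$. Then $Y'\cap(Y\vee F)=Y$, so $Y'\cap F=G$. This contradicts maximality, and thus $Y\vee F=H$.

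For fixed $F$, the face $Y$ therefore determines $(G,H)$. So the numbers $N_F^-$ and $N_F^+$ of faces contained in $F$ and containing $F$ satisfy $N_F^-N_F^+\le N$.

Now use induction on $n$. For $n=1$ we have $\Phi=1$. For $n\ge2$, split each maximal chain at its face $F$ of dimension $\lfloor n/2\rfloor$. Applying the induction hypothesis to the two intervals gives
$$\Phi\le\sum_{\dim F=\lfloor n/2\rfloor}(N_F^-N_F^+)^{\lceil\log n\rceil-1}\le N^{\lceil\log n\rceil}.\qquad∎$$
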